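\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Gap}{Gap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{Nonlinear Convex Optimization: Sharp Worst-Case Rates of the Relaxed Proximal Point Algorithm with Monotone Proximal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relaxed proximal point algorithm of Wang and Gong treats nonlinear convex constraints with a proximal matrix that contains the constraint Jacobian. It was stated to have an $O(1/t)$ rate when these matrices are nonincreasing. We determine the best rate that this condition allows, in the worst case over problems of all dimensions started within unit distance of a saddle point. The rate is $\Theta(1/\sqrt t)$ if the Jacobian has a fixed Lipschitz constant and a fixed bound at the solution. It is $\Theta(1/\log t)$ if the Jacobian is only continuous with a fixed global bound. The lower bounds hold for every fixed relaxation factor in $(0,2)$, every averaging rule, and parameters chosen with full knowledge of the problem. They persist under the standard variable metric condition with a fixed bound on total growth. The hard problems depend on $t$. In the Lipschitz case, their multipliers and constraint slack also grow with $t$, unless the iterates are assumed to stay within a fixed distance of the saddle point. Finally, we show that the nonmonotone parameter rule proposed for computation can fail to converge on a one-variable quadratically constrained quadratic program, whatever its tuning constants are.
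\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

The proximal point algorithm (PPA) \cite{Mar} underlies many primal-dual methods. For linear constraints $Ax\le b$, the method of Chambolle and Pock \cite{CP} is a PPA in the norm of a fixed matrix with off-diagonal block $-A$ \cite{HY}. This customized PPA can be relaxed, and it has an $O(1/t)$ ergodic rate \cite{GHY}. That order is optimal for first-order methods \cite{OX}.

Wang and Gong \cite{WG} carried the construction over to the problem
\begin{equation}\label{prob}
\min\{f(x)\mid \Phi(x)\le0,\ x\in\mathcal X\},\qquad \Phi=(\phi_1,\dots,\phi_m)^T.
\end{equation}
Here $f$ and the $\phi_i$ are convex on $\R^n$, the $\phi_i$ are continuously differentiable, $\mathcal X$ is closed and convex, and the Lagrangian has a saddle point $w^*=(x^*,\lambda^*)$. Write $w=(x,\lambda)$, and let $J_k=\D\Phi(\tilde x^k)$ be the Jacobian at $\tilde x^k$. For $r_k,s_k>0$ and $\gamma\in(0,2)$, their relaxed PPA is
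\begin{equation}\label{ppa}
\left\{\begin{aligned}
&\tilde x^k\in\arg\min\{f(x)+(\lambda^k)^T\Phi(x)+\tfrac{r_k}{2}\norm{x-x^k}^2\mid x\in\mathcal X\},\\
&\tilde\lambda^k=\big[\lambda^k+s_k^{-1}\big(\Phi(\tilde x^k)+J_k(\tilde x^k-x^k)\big)\big]_+,\\
&w^{k+1}=w^k+\gamma(\tilde w^k-w^k).
\end{aligned}\right.
\end{equation}
The associated proximal matrix, operator and domain are
\[
\Sigma_k=\begin{pmatrix}r_kI_n&-J_k^T\\-J_k&s_kI_m\end{pmatrix},\qquad
\Gamma(w)=\begin{pmatrix}\D\Phi(x)^T\lambda\\-\Phi(x)\end{pmatrix},\qquad
\Omega=\mathcal X\times\R^m_+.
\]
Under the monotonicity condition
\begin{equation}\label{mono}
\Sigma_0\succeq\Sigma_1\succeq\dots\succeq\Sigma_t\succ0,
\end{equation}
Theorem 2 of \cite{WG} shows that the uniform average $\bar w$ of $\tilde w^0,\dots,\tilde w^t$ satisfies
\begin{equation}\label{wg}
f(\bar x)-f(x)+(\bar w-w)^T\Gamma(w)\le\frac{\norm{w-w^0}^2_{\Sigma_0}}{2\gamma(t+1)},\quad\forall\,w\in\Omega.
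\end{equation}
This is presented as an $O(1/t)$ rate for the gap
\[
\Gap(\bar w)=\sup\{f(\bar x)-f(x)+(\bar w-w)^T\Gamma(w)\mid w\in\Omega,\ \norm{w-\bar w}\le1\}.
\]

Jacobian-dependent proximal matrices were used earlier for nonlinear primal-dual methods in \cite{Val,CMV}. Condition \eqref{mono} is the simplest case of the standard variable metric hypothesis $\Sigma_k\preceq(1+\eta_k)\Sigma_{k-1}$ with summable $\eta_k$ \cite{CV,PLS}. For Lipschitz $\Phi$, Hamedani and Aybat \cite{HA} obtain an $O(1/t)$ rate with a different extrapolation and without this hypothesis.

However, $\Sigma_0$ in \eqref{wg} must dominate all later matrices. In the schedule of \cite[Lemma 5]{WG}, which is reused in \cite{WG2}, $r_0$ and $s_0$ grow linearly with $t$. The right-hand side of \eqref{wg} then does not tend to zero. The design of good nonincreasing parameters is named as a difficulty in \cite{WG} and again in \cite{Spice}. We know of no earlier lower bound that accounts for condition \eqref{mono}. We prove the following results, in which the lower bounds use problems that depend on $t$.
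\begin{itemize}
\item For Lipschitz Jacobians, an explicit schedule satisfies \eqref{mono} and gives a gap of $O(1/\sqrt t)$. No schedule satisfying \eqref{mono} has a better order on the class defined in Section \ref{sec22}, which places no bound on multipliers or slack (Theorems \ref{th1} and \ref{th2}). The hard problem is a linear program with one inactive ball constraint added.
\item For bounded continuous Jacobians, the best worst-case order under \eqref{mono} is $1/\log t$. A linear schedule as in \cite{WG} attains it once the average is reweighted. For the uniform average, the worst-case gap does not tend to zero (Theorems \ref{th3} and \ref{th4}).
\item The algorithms implemented in \cite{WG,WG2} drop \eqref{mono} and compute $r_k,s_k$ from current Jacobian norms. For every choice of their constants, the iterates can oscillate forever on a one-variable problem (Theorem \ref{th5}). This covers the relaxed PPA and the correction methods with an upper triangular corrective matrix.
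\end{itemize}
Both lower bounds also hold under the variable metric hypothesis when $\prod_k(1+\eta_k)$ is bounded independently of $t$. Hence that hypothesis cannot deliver a uniform $O(1/t)$ rate for \eqref{ppa} on these classes.

Three tools are borrowed. Slow bilinear rotations are familiar from last-iterate lower bounds \cite{Gol}, chains of difference constraints from oracle lower bounds \cite{Nes,OX}, and averaging from the theory of oscillations \cite{SVM}. The main new step is a lower bound on the length of the primal path that allows the ratio $r_k/s_k$ to vary.

Section \ref{sec2} collects the common lemmas. Sections \ref{sec3} and \ref{sec4} treat Lipschitz and bounded Jacobians. Section \ref{sec5} gives the non-convergent example, and Section \ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}

Let $t\ge2$ and $N=t+1$. A \emph{run} consists of parameters and iterates that satisfy \eqref{ppa} for $k=0,\dots,t$, with $w^0\in\Omega$. An \emph{output} of the run is any convex combination of $\tilde w^0,\dots,\tilde w^t$. The step sizes are $\tau_k=1/r_k$ and $\sigma_k=1/s_k$. Matrix norms are spectral norms.

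\subsection{Variational Inequality}

Put $\Delta^k=\tilde w^k-w^k$ and $g_k(w)=f(\tilde x^k)-f(x)+(\tilde w^k-w)^T\Gamma(w)$. The first lemma is the one-step estimate of \cite{WG}.

\begin{lemma}\label{lem1}
We have $g_k(w^*)\ge0$, and $g_k(w)\le(w-\tilde w^k)^T\Sigma_k\Delta^k$ for all $w\in\Omega$. For every $H\succ0$,
\begin{equation}\label{three}
(w-\tilde w^k)^TH\Delta^k=\frac{1}{2\gamma}\big(\norm{w-w^k}_H^2-\norm{w-w^{k+1}}_H^2\big)-\Big(1-\frac\gamma2\Big)\norm{\Delta^k}_H^2.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is the optimality condition at $w^*$. The optimality conditions for the first two lines of \eqref{ppa} add up to
\[
f(x)-f(\tilde x^k)+(w-\tilde w^k)^T[\Gamma(\tilde w^k)+\Sigma_k\Delta^k]\ge0,\quad\forall\,w\in\Omega.
\]
They are necessary conditions, so they also hold when $\lambda^k$ has negative entries. The second claim follows because $\Gamma$ is monotone on $\Omega$ \cite[Lemma 2]{WG}. Substituting $w^{k+1}=w^k+\gamma\Delta^k$ gives \eqref{three}.
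\end{proof}

\subsection{Problem Classes and Admissible Runs}\label{sec22}

A problem includes its starting point. Both of our classes require a saddle point with $\norm{w^0-w^*}\le1$, and both allow all dimensions $n,m$.
\begin{itemize}
\item In $\mathcal P_1$, $\norm{\D\Phi(x^*)}\le1$ and $\norm{\D\Phi(x)-\D\Phi(x')}\le\norm{x-x'}$ on $\R^n$.
\item In $\mathcal P_0$, $\norm{\D\Phi(x)}\le1$ on $\R^n$.
\end{itemize}
Fix $\kappa\ge1$. A run is \emph{$\kappa$-admissible} if every $\Sigma_k$ is positive definite and there are $\eta_1,\dots,\eta_t\ge0$ with
\[
\Sigma_k\preceq(1+\eta_k)\Sigma_{k-1}\quad(1\le k\le t),\qquad\prod_{k=1}^t(1+\eta_k)\le\kappa.
\]
The case $\kappa=1$ is \eqref{mono}. Nothing is assumed about how the parameters are found. Up to the end of Section \ref{sec4}, $C$ denotes positive constants that depend only on $\gamma$ and $\kappa$, and $a\lesssim b$ means $a\le Cb$.

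For an admissible run, let $\pi_k=\prod_{j=1}^k(1+\eta_j)\in[1,\kappa]$, $\hat\tau_k=\pi_k\tau_k$ and $\hat\sigma_k=\pi_k\sigma_k$. The next lemma says that the parameters at step $k$ must pay for all later variation of the Jacobian.

\begin{lemma}\label{lem2}
In a $\kappa$-admissible run, $\hat\tau_k$ and $\hat\sigma_k$ are nondecreasing, and
\begin{equation}\label{budget}
\sum_{j=k+1}^t\norm{J_j-J_{j-1}}\le\frac{2\kappa}{\sqrt{\hat\tau_k\hat\sigma_k}},\quad 0\le k\le t.
\end{equation}
If $\norm{J_k}\ge1/2$ for all $k$, then $\tau_k\sigma_k<4$ and $\hat\tau_i\hat\sigma_j<4\kappa^2$ for all $i,j,k$.
\end{lemma}
\begin{proof}
As in \cite[Lemma 2.3]{CV}, the matrices $\Sigma_j/\pi_j$ are nonincreasing. Their diagonal entries are $1/\hat\tau_j$ and $1/\hat\sigma_j$, which proves the first claim. Put $\hat J_j=J_j/\pi_j$. The Schur complement criterion gives
\[
\norm{\hat J_j}^2<\frac1{\hat\tau_j\hat\sigma_j},\qquad
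\norm{\hat J_j-\hat J_{j-1}}^2\le\Big(\frac1{\hat\tau_{j-1}}-\frac1{\hat\tau_j}\Big)\Big(\frac1{\hat\sigma_{j-1}}-\frac1{\hat\sigma_j}\Big).
\]
By the Cauchy--Schwarz inequality, $\sum_{j>k}\norm{\hat J_j-\hat J_{j-1}}\le(\hat\tau_k\hat\sigma_k)^{-1/2}$. Now \eqref{budget} follows from
\[
J_j-J_{j-1}=\pi_j(\hat J_j-\hat J_{j-1})+(\pi_j-\pi_{j-1})\hat J_{j-1}.
\]
The last claim follows from $\tau_k\sigma_k\norm{J_k}^2<1$ and $\hat\tau_i\hat\sigma_j\le\hat\tau_t\hat\sigma_t$.
\end{proof}

\subsection{The Gate}

Our hard problems are direct sums of blocks. Each block has its own variables and constraints, and the objectives are added. Iteration \eqref{ppa} then acts on each block separately, with common parameters. One block is always the \emph{gate}
\[
\min\{\epsilon z\mid-4\epsilon z\le0,\ z\in[0,\tfrac12]\},\qquad\epsilon=\frac1{48T},\quad T\ge1.
\]
We call its multiplier $\nu$ and start from $z^0=\nu^0=1/2$. The squared distance to its saddle point $(0,0)$ is $1/2$. In this block, $\nu$ must fall below $1/4$ before $z$ can move. Accordingly, we call the steps $0,\dots,t'$ \emph{$T$-short} if, for some $k_0\in\{0,\dots,t'+1\}$,
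\[
\sum_{k<k_0}\sigma_k\le T\qquad\text{and}\qquad\sum_{k_0\le k\le t'}\tau_k\le T.
\]

\begin{lemma}\label{lem3}
Let a problem contain the gate. Then $\Gap(\bar w)\ge\epsilon\bar z$ for every $\bar w\in\Omega$. If the steps $0,\dots,t'$ are $T$-short, then $\tilde z^k\ge3/8$ for all $k\le t'$.
\end{lemma}
\begin{proof}
If $\bar\nu\le1/2$, obtain a test point $w$ from $\bar w$ by replacing $(\bar z,\bar\nu)$ with $(0,0)$. It gives the value $\epsilon\bar z$ in the definition of the gap. Otherwise replace $\bar\nu$ with $\bar\nu-1/2$, which gives $2\epsilon\bar z$.

Let $P$ be the projection onto $[0,1/2]$. The iteration reads
\[
\tilde z^k=P\big(z^k-\epsilon\tau_k(1-4\nu^k)\big),\qquad
\tilde\nu^k=[\nu^k-4\epsilon\sigma_k(2\tilde z^k-z^k)]_+.
\]
As long as $\nu^k\ge1/4$, we have $\tilde z^k=z^{k+1}=1/2$, and $\nu^k$ decreases by at most $4\epsilon\sigma_k$. Since $4\epsilon T<1/4$, this is the case for all $k<k_0$.

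For $k_0\le k\le t'$, assume inductively that $|\nu^k|\le1/2$ and $|z^k-1/2|\le6\epsilon\sum_{j=k_0}^{k-1}\tau_j$. Then $|\tilde z^k-P(z^k)|\le3\epsilon\tau_k$. The maps $P$ and $(1-\gamma)I+\gamma P$ are nonexpansive and fix $1/2$. Hence $\tilde z^k$ and $z^{k+1}$ lie within $6\epsilon\sum_{j=k_0}^k\tau_j\le1/8$ of $1/2$. In particular $2\tilde z^k-z^k>0$, so $0\le\tilde\nu^k\le[\nu^k]_+$. This gives $|\nu^{k+1}|\le|\nu^k|$ and completes the induction.
\end{proof}

Both hard problems will satisfy $\norm{J_k}\ge1/2$. Call an admissible run \emph{moderate} if $\hat\tau_t\le N$ and $\hat\sigma_t\le N$. If it is not moderate, Lemma \ref{lem2} shows that all $\sigma_k$ or all $\tau_k$ are below $4\kappa^2/N$. Its steps are then $4\kappa^2$-short, and Lemma \ref{lem3} applies with any $T\ge4\kappa^2$. Only moderate runs need further work.

\section{Lipschitz Continuous Jacobians}\label{sec3}

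\subsection{Choice of the Regularization Parameters}

As in \cite{WG}, we select $s_k$ after $\tilde x^k$ has been computed. Let $\omega=\gamma(2-\gamma)\in(0,1]$ and $\rho=15\sqrt{N/\omega}$, and set
\begin{equation}\label{sched}
r_k=\Big(2-\frac kN\Big)\rho,\qquad s_0=2\rho,\qquad s_k=s_{k-1}-\frac N\rho\norm{J_k-J_{k-1}}^2.
\end{equation}

\begin{theorem}\label{th1}
For every problem in $\mathcal P_1$, rule \eqref{sched} defines a run that satisfies \eqref{mono}. All $w^k$ and $\tilde w^k$ lie within distance $C$ of $w^*$, and the uniform average satisfies $\Gap(\bar w)\lesssim1/\sqrt t$.
\end{theorem}
\begin{proof}
Suppose that the steps $j<k$ are well defined, with $s_j\ge\rho$ and $\norm{J_j}\le5$. For these steps, $\frac\rho2I\preceq\Sigma_j\preceq\frac{5\rho}2I$. Also $\Sigma_j\preceq\Sigma_{j-1}$, because $(r_{j-1}-r_j)(s_{j-1}-s_j)=\norm{J_j-J_{j-1}}^2$. Summing Lemma \ref{lem1} with $w=w^*$ and $H=\Sigma_j$ gives
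\begin{equation}\label{energy}
\norm{w^k-w^*}^2+\omega\sum_{j<k}\norm{\Delta^j}^2\le5.
\end{equation}
The function $(\lambda^*)^T\Phi$ is convex, $(\lambda^k-\lambda^*)^T\Phi$ has a $3$-Lipschitz gradient, and $r_k\ge15$. So the subproblem at step $k$ is strongly convex, and $\tilde x^k$ exists.

Let $e=\norm{\tilde x^k-x^*}$. Add the primal optimality conditions at $\tilde x^k$ and $x^*$, and use the convexity of $(\lambda^*)^T\Phi$. This yields
\[
r_ke(e-3)\le r_k(\tilde x^k-x^*)^T(\tilde x^k-x^k)\le-(\tilde x^k-x^*)^TJ_k^T(\lambda^k-\lambda^*)\le3e(1+e).
\]
Hence $e\le4$, $\norm{J_k}\le5$ and $\norm{\tilde x^k-x^k}\le7$. From the identity
\[
\tilde x^j-\tilde x^{j-1}=(\tilde x^j-x^j)+(\gamma-1)(\tilde x^{j-1}-x^{j-1})
\]
we obtain
\[
\sum_{j=1}^k\norm{J_j-J_{j-1}}^2\le4\sum_{j=0}^k\norm{\tilde x^j-x^j}^2\le4\Big(49+\frac5\omega\Big)\le\frac{\rho^2}N.
\]
Thus $s_k\ge\rho$, and the induction is complete. Inequality \eqref{energy} now holds for all $k\le N$ and bounds the iterates. Summing Lemma \ref{lem1} for general $w$ and using the convexity of $f$ gives \eqref{wg}. Therefore $\Gap(\bar w)\lesssim\rho/N$.
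\end{proof}

\subsection{A Family of Oscillators}

Let $a_j=2^{-j}$ for $j=1,\dots,d$, and let $\Lambda\ge3$. In the variable $x=(x_1,\dots,x_d)\in(\R^2)^d$, consider the block
\begin{equation}\label{osc}
\min\Big\{-\Lambda\sum_{j=1}^da_j\one^Tx_j\ \Big|\ a_jx_j\le0\ \ (1\le j\le d),\quad\tfrac12(\norm x^2-\Lambda^2)\le0\Big\}.
\end{equation}
Write the multiplier of $a_jx_j\le0$ as $\Lambda\one+y_j$. A saddle point is given by $x=y=0$ and a zero multiplier for the ball. We start the ball multiplier at zero and take
\[
x_j^0=\tfrac14a_j^{1/4}(1,0)^T,\qquad y_j^0=\tfrac14a_j^{1/4}(0,1)^T.
\]
The squared distance to the saddle point is $\frac18\sum_j2^{-j/2}<\frac12$. Hence the direct sum of \eqref{osc} and the gate belongs to $\mathcal P_1$. The rest of this section concerns that problem. It satisfies
\begin{equation}\label{jac}
\norm{J_k}\ge\tfrac12,\qquad\norm{J_k-J_{k-1}}\ge\norm{\tilde x_j^k-\tilde x_j^{k-1}}\quad\text{for every }j.
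\end{equation}

\begin{lemma}\label{lem4}
Consider a moderate $\kappa$-admissible run, and assume one of the following.
\begin{itemize}
\item[(a)] All $w^k$ and $\tilde w^k$, $k\le t$, lie within distance $\Lambda/3$ of $w^*$.
\item[(b)] $\Lambda\ge3(N+5)^N$.
\end{itemize}
Then each pair $(x,y)=(x_j,y_j)$ satisfies, with $a=a_j$,
\begin{equation}\label{lin}
\tilde x^k=x^k-a\tau_ky^k,\qquad x^{k+1}=x^k-\gamma a\tau_ky^k,\qquad y^{k+1}=y^k+\gamma a\sigma_k(2\tilde x^k-x^k).
\end{equation}
\end{lemma}
\begin{proof}
Under (a), $\frac12(\norm{\tilde x^k}^2-\Lambda^2)+(\tilde x^k)^T(\tilde x^k-x^k)<0$, so the ball multiplier stays zero. The multipliers $\Lambda\one+\tilde y_j^k$ are positive, so their projection is inactive. Then \eqref{ppa} reduces to \eqref{lin}.

Under (b), consider the iteration with the ball and the projection removed. We have $a_j\tau_k\le N/2$, $a_j\sigma_k\le N/2$ and $2a_j^2\tau_k\sigma_k\le2$. Hence
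\[
\norm{(\tilde x^k,\tilde y^k)-(x^k,y^k)}\le(N/2+2)\norm{(x^k,y^k)},
\]
and all its iterates have norm at most $(N+5)^N\le\Lambda/3$. By induction and the first part, they coincide with the iterates of \eqref{ppa}.
\end{proof}

For $x,y\in\R^2$, let $x\wedge y=\det(x,y)$. Recursion \eqref{lin} gives
\begin{equation}\label{wedge}
x^{k+1}\wedge y^{k+1}=(1-\omega a^2\tau_k\sigma_k)\,x^k\wedge y^k.
\end{equation}
This area does not depend on the ratios $\tau_k/\sigma_k$. We now show that it forces the primal path to be long.

\begin{lemma}\label{lem5}
There is $h_0\in(0,1/4]$, depending only on $\gamma$ and $\kappa$, with the following property. Let \eqref{lin} hold on an interval $I$ of indices, and let $\tau,\sigma,W>0$. Assume that $\tau_k/\tau,\sigma_k/\sigma\in[1/\kappa,2]$ and $|x^k\wedge y^k|\ge W$ on $I$. If $h=a\sqrt{\tau\sigma}$ satisfies $h\le h_0$ and $|I|h\ge7$, then the polygonal path $(\tilde x^k)_{k\in I}$ has length
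\[
\gtrsim|I|\,h\,\sqrt W\,(\tau/\sigma)^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $M=\lceil1/h\rceil$. Then $1\le hM\le2$ and $3M+1\le7/h$. So $I$ contains at least $|I|h/14$ disjoint groups of $3M+1$ consecutive indices. It suffices to find length $\gtrsim\sqrt W(\tau/\sigma)^{1/4}$ in each group. Number the indices of a group $0,\dots,3M$.

Put $\xi=x/\sqrt\tau$, $\zeta=y/\sqrt\sigma$, $\alpha_k=\tau_k/\tau$ and $\beta_k=\sigma_k/\sigma$. Then
\[
\tilde\xi^k=\xi^k-h\alpha_k\zeta^k,\qquad\xi^{k+1}-\xi^k=-\gamma h\alpha_k\zeta^k,\qquad\zeta^{k+1}-\zeta^k=\gamma h\beta_k(2\tilde\xi^k-\xi^k).
\]
Let $\ell$ be the length of $(\tilde\xi^k)$ on the group, let $Z$ be the largest of the norms $\norm{\xi^k},\norm{\zeta^k}$ there, and put $E=\ell+2hZ$. All points $\xi^k$ and $2\tilde\xi^k-\xi^k$ lie within $E$ of $\tilde\xi^0$.

Sum the second recursion over $0\le k<M$. It follows that a convex combination $\zeta'$ of $\zeta^0,\dots,\zeta^{M-1}$ has norm at most $2\kappa E/\gamma$. The same bound holds for a convex combination $\zeta''$ of $\zeta^{2M},\dots,\zeta^{3M-1}$. For $i<l$, the third recursion gives
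\begin{equation}\label{incr}
\zeta^l-\zeta^i=\theta_{il}(\tilde\xi^0+e_{il}),\qquad\norm{e_{il}}\le E,\qquad\theta_{il}=\gamma h\sum_{k=i}^{l-1}\beta_k\le24.
\end{equation}
Moreover $\theta_{il}\ge\gamma/\kappa$ when $l-i\ge M$. Averaging \eqref{incr}, we get $\zeta''-\zeta'=\theta(\tilde\xi^0+e)$ with $\theta\ge\gamma/\kappa$ and $\norm e\le E$. Hence $\norm{\tilde\xi^0}\lesssim E$, and so $\norm{\xi^k}\lesssim E$ throughout the group. By \eqref{incr} and the bound on $\zeta'$, also $\norm{\zeta^k}\lesssim E$.

We have shown that $Z\le C(\ell+2hZ)$. With $h_0=\min\{1/4,1/(4C)\}$, this gives $Z\le2C\ell$. Finally, $Z^2\ge|\xi^0\wedge\zeta^0|\ge W/\sqrt{\tau\sigma}$, and the length in the original variable is $\sqrt\tau\,\ell$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{th2}
Fix $\gamma\in(0,2)$ and $\kappa\ge1$. For every $t\ge2$ there are $d\lesssim\log t$ and $T\ge1$ such that the direct sum of \eqref{osc} and the gate has the following property for every $\Lambda\ge3$. Every output of a $\kappa$-admissible run satisfies
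\[
\Gap(\bar w)\gtrsim1/\sqrt t,
\]
provided that all $w^k$ and $\tilde w^k$ lie within distance $\Lambda/3$ of $w^*$. If $\Lambda\ge3(t+6)^{t+1}$, the bound holds for all $\kappa$-admissible runs, without this proviso.
\end{theorem}
\begin{proof}
Let $d$ be the least integer with $2^{-d}\sqrt{1+4\kappa^2N}\le h_0$. We show that the steps $0,\dots,t$ are $C\sqrt N$-short, with $C$ independent of $T$ and $\Lambda$. Lemma \ref{lem3} with $T=C\sqrt N$ then gives $\Gap(\bar w)\ge1/(128T)$. We may assume that the run is moderate, so that Lemma \ref{lem4} applies.

\emph{Step 1: windows.} Let $u_k$ and $v_k$ be the largest numbers of the form $2^i$, $i\in\mathbb Z$, that do not exceed $\sqrt N\hat\tau_k$ and $\sqrt N\hat\sigma_k$, respectively. Both sequences are nondecreasing. A \emph{window} is a maximal interval $I$ on which $(u_k,v_k)$ has a constant value $(u,v)$. For a window, put
\[
\tau=\frac u{\sqrt N},\qquad\sigma=\frac v{\sqrt N},\qquad\delta_I=|I|\tau\sigma,\qquad D_I=1+\sum_{I'\le I}\delta_{I'},
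\]
where the sum covers $I$ and all earlier windows. On $I$ we have $\tau_k/\tau,\sigma_k/\sigma\in[1/\kappa,2]$. The product $uv$ at least doubles from one window to the next, and $uv\le4\kappa^2N$ by Lemma \ref{lem2}. Therefore
\begin{equation}\label{geo}
\sum_I\sqrt{uv/N}\lesssim1,\qquad D_I\le1+4\kappa^2N.
\end{equation}

\emph{Step 2: the estimate for one window.} By the choice of $d$, there is $a=a_j$ with $h_0/2<a\sqrt{D_I}\le h_0$. For this oscillator, $h=a\sqrt{\tau\sigma}\le h_0$ and
\[
a^2\sum_{k\le\max I}\tau_k\sigma_k\le4a^2D_I\le\tfrac14.
\]
By \eqref{wedge}, $x_j^k\wedge y_j^k\ge\frac34\,x_j^0\wedge y_j^0\gtrsim\sqrt a$ on $I$. On the other hand, \eqref{budget} and \eqref{jac} bound the length of $(\tilde x_j^k)_{k\in I}$ by $2\kappa/\sqrt{\tau\sigma}$. Either $|I|h<7$ or Lemma \ref{lem5} applies. In both cases,
\[
|I|h\lesssim1+a^{-1/4}(v/u)^{1/4}(\tau\sigma)^{-1/2}.
\]
Multiply by $\sqrt{\tau\sigma}/a$ and use $1/a\lesssim\sqrt{D_I}$ to get
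\begin{equation}\label{key}
\delta_I\lesssim D_I^{1/2}\sqrt{uv/N}+D_I^{5/8}(v/u)^{1/4}.
\end{equation}

\emph{Step 3: a bound on $D_I$.} Let $(u',v')$ be the value of a window $I'\le I$. The windows with $u'<1$ contribute at most $v$ to $D_I$, since their total length is at most $N$. For the others we use \eqref{key}, $D_{I'}\le D_I$ and \eqref{geo}. The sum of $(v'/u')^{1/4}$ over all pairs of powers of two with $u'\ge1$ and $v'\le v$ is $\lesssim v^{1/4}$. Hence
\[
D_I\lesssim1+v+D_I^{1/2}+D_I^{5/8}v^{1/4}.
\]
It follows that $D_I\lesssim1+v+v^{2/3}\lesssim1+v$.

\emph{Step 4: the steps are short.} Let $k_0$ be the first index with $v_k\ge1$, and let $k_0=N$ if there is none. Then $\sum_{k<k_0}\sigma_k\le\sqrt N$. Likewise, the indices with $u_k<1$ contribute at most $\sqrt N$ to $\sum_{k\ge k_0}\tau_k$. Every remaining window has $u,v\ge1$. For such a window, \eqref{key} and Step 3 give
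\[
\sum_{k\in I}\tau_k\le\frac{2\sqrt N\,\delta_I}{v}\lesssim\sqrt N\Big(\sqrt{uv/N}+u^{-1/4}v^{-1/8}\Big).
\]
By \eqref{geo} and a double geometric series, the sum over these windows is $\lesssim\sqrt N$.
\end{proof}

\begin{remark}\label{rem1}
Theorems \ref{th1} and \ref{th2} show that the best worst-case gap of admissible runs on $\mathcal P_1$ has order exactly $1/\sqrt t$. Like the bound \eqref{wg}, the class $\mathcal P_1$ involves neither the size of $\lambda^*$ nor the slack of the constraints. A large $\Lambda$ is needed only for runs that move far from $w^*$. For runs that stay within a fixed distance of $w^*$, as in Theorem \ref{th1}, a constant $\Lambda$ suffices.
\end{remark}

\begin{remark}
If the ball is deleted, the hard problem becomes a linear program, and constant parameters satisfy \eqref{mono} and give $O(1/t)$. The loss is therefore caused by the condition imposed on $\Sigma_k$. Theorem \ref{th2} says nothing about runs that violate this condition. It also does not concern the prediction correction method of \cite{WG}, whose first corrective matrix leads to a metric without $J_k$.
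\end{remark}

\section{Bounded Jacobians}\label{sec4}

\subsection{Reweighting the Linear Schedule}

The schedule in the next theorem has the form proposed in \cite[Lemma 5]{WG}. We analyze it by the classical argument for square-summable step sizes.

\begin{theorem}\label{th3}
Let $\theta=1-\gamma/2$ and $r_k=s_k=2(N-k)/\theta$. For every problem in $\mathcal P_0$, a run with these parameters exists. Every such run satisfies \eqref{mono}, and the output $\bar w=\sum_k\tau_k\tilde w^k/\sum_k\tau_k$ satisfies $\Gap(\bar w)\lesssim1/\log t$.
\end{theorem}
\begin{proof}
The subproblems are coercive because $\Phi$ is Lipschitz, so they have minimizers. Condition \eqref{mono} follows from $r_k>\norm{J_k}$ and $r_{k-1}-r_k>2\ge\norm{J_k-J_{k-1}}$. We have $\norm{\tau_k\Sigma_k-I}\le\tau_k\le\theta/2$. Put $e_k=\norm{w-w^k}$. Lemma \ref{lem1} with $H=I$ gives
\[
\tau_kg_k(w)\le\frac{e_k^2-e_{k+1}^2}{2\gamma}-\theta\norm{\Delta^k}^2+\tau_k\norm{\Delta^k}\big(e_k+\norm{\Delta^k}\big)
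\le\frac{e_k^2-e_{k+1}^2}{2\gamma}+\frac{\tau_k^2e_k^2}{2\theta}.
\]
For $w=w^*$, this yields $e_{k+1}^2\le(1+\gamma\tau_k^2/\theta)e_k^2$. Since $\sum_k\tau_k^2\lesssim1$, all $w^k$ lie within distance $C$ of $w^*$. So do the points $\tilde w^k=w^k+(w^{k+1}-w^k)/\gamma$. For $w\in\Omega$ with $\norm{w-\bar w}\le1$, summation now gives $\sum_k\tau_kg_k(w)\lesssim1$. Divide by $\sum_k\tau_k\gtrsim\log t$ and use the convexity of $f$.
\end{proof}

\subsection{A Constraint That Detects Small Steps}

We construct a smooth convex constraint whose gradient changes by a fixed amount under very small steps. Let $K=\lceil32\kappa N^5/\gamma\rceil$. Let $c:[0,1]\to\R^{K+1}$ be the piecewise linear path that passes through the $K+1$ coordinate vectors at the times $0,1/K,\dots,1$. Then $1/2\le\norm{c(p)}^2\le1$. If $|p-p'|\ge2/K$, the vectors $c(p)$ and $c(p')$ have disjoint supports, so $\norm{c(p)-c(p')}\ge1$. Define
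\[
\psi(p,q)=\max_{0\le\vartheta\le1}\big\{\vartheta p-\vartheta^2/2+c(\vartheta)^Tq\big\},\qquad(p,q)\in\R\times\R^{K+1}.
\]
This function is convex and $\sqrt2$-Lipschitz. On the segment $[0,1]\times\{0\}$ the unique maximizer is $\vartheta=p$. So $\psi$ is differentiable there, with value $p^2/2$ and gradient $(p,c(p))$.

The subdifferential of $\psi$ is upper semicontinuous and the segment is compact. A sufficiently fine mollification $\psi_0$ therefore reproduces these values and gradients to within $1/4$. The function $\phi=\psi_0/2-1$ is smooth and convex, and $\norm{\nabla\phi}\le1$. For $p,p'\in[0,1]$,
\begin{equation}\label{det}
\phi(p,0)\le-\tfrac58,\qquad\norm{\nabla\phi(p,0)-\nabla\phi(p',0)}\ge\tfrac14\quad\text{if }|p-p'|\ge2/K.
\end{equation}
The \emph{detector} is the block
\[
\min\{p/(8N^2)\mid\phi(p,q)\le0,\ p\in[0,1],\ \norm q\le1\},
\]
started at $p^0=1/2$, $q^0=0$ with zero multiplier. The origin is a saddle point, at squared distance $1/4$.

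\begin{lemma}\label{lem6}
Let a problem contain the detector. Consider a moderate $\kappa$-admissible run with $\norm{J_k}\ge1/2$ for all $k$, and put $\tau_k'=\max\{\hat\tau_k,N^{-3}\}$. Then
\[
h_k:=\sqrt{\tau_k'\hat\sigma_k}\lesssim\frac1{N-k},\quad0\le k\le t.
\]
\end{lemma}
\begin{proof}
If $\hat\tau_k<N^{-3}$, the claim follows from $\hat\sigma_k\le N$. Assume that $\hat\tau_k\ge N^{-3}$. By induction and \eqref{det}, the variable $q$ and the multiplier stay zero, and
\[
\tilde p^j=p^j-\frac{\tau_j}{8N^2},\qquad p^{j+1}=p^j-\frac{\gamma\tau_j}{8N^2}.
\]
Indeed, these points stay in $[1/4,1/2]$ because $\tau_j\le N$.

Since $\sum_j\eta_j\le\kappa$, at most $2\kappa/\gamma$ indices have $\eta_j>\gamma/2$. For any other $j>k$, we have $\tau_{j-1}\le(1+\gamma/2)\tau_j$ and $\tau_j\ge N^{-3}/\kappa$. Hence
\[
\tilde p^{j-1}-\tilde p^j=\frac{\tau_j+(\gamma-1)\tau_{j-1}}{8N^2}\ge\frac{\gamma\tau_j}{16N^2}\ge\frac2K,
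\]
and \eqref{det} gives $\norm{J_j-J_{j-1}}\ge1/4$. By \eqref{budget}, $t-k-2\kappa/\gamma\le8\kappa/h_k$. Together with $h_k\le2\kappa$, this proves the claim.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{th4}
Fix $\gamma\in(0,2)$ and $\kappa\ge1$. For every $t\ge2$ there is a problem in $\mathcal P_0$ on which every output of every $\kappa$-admissible run satisfies
\[
\Gap(\bar w)\gtrsim1/\log t,
\]
and the uniform average satisfies $\Gap(\bar w)\gtrsim1$. The problem has dimension polynomial in $t$, a $1$-Lipschitz linear objective, smooth constraints, the saddle point $w^*=0$, and a set $\mathcal X$ inside the ball of radius $2$.
\end{theorem}
\begin{proof}
Take the direct sum of the gate, the detector and the \emph{chain}
\[
\min\{0\mid Ax\le0,\ x\in[-d^{-1/2},d^{-1/2}]^d\},\qquad(Ax)_1=\tfrac12x_1,\quad(Ax)_i=\tfrac12(x_i-x_{i-1})\ \ (i\ge2).
\]
The chain starts at $x^0=\one/(2\sqrt d)$ and $\lambda^0=0$, at squared distance $1/4$ from its saddle point $0$. Since $1/2\le\norm A\le1$, the sum belongs to $\mathcal P_0$ and has $\norm{J_k}\ge1/2$. We take $T\ge4\kappa^2$ to be a constant fixed below. Lemma \ref{lem3} then proves both claims for runs that are not moderate. Consider a moderate run.

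\emph{The uniform average.} Let $t'=\lfloor t/2\rfloor$. Lemma \ref{lem6} gives $\min\{\hat\tau_{t'},\hat\sigma_{t'}\}\lesssim1/N$. So the steps $0,\dots,t'$ are $T$-short for some $T$ that depends only on $\gamma$ and $\kappa$, and we fix this $T$. By Lemma \ref{lem3}, at least half of the $\tilde z^k$ are at least $3/8$, and the others are nonnegative. Hence $\Gap(\bar w)\ge3\epsilon/16$.

\emph{General outputs.} We show that the last coordinate of the chain barely moves. For $v\in\R^d$, let $|v|_*=\max_i2^i|v_i|$. Then
\[
|Av|_*\le\tfrac32|v|_*,\qquad|A^Tv|_*\le|v|_*,\qquad|Ax^0|_*\le1.
\]
Put $X_k=1+|x^k-x^0|_*$ and $Y_k=|\lambda^k|_*$ for the chain variables. In each coordinate, the projections and their relaxations are nonexpansive and fix the starting value. Therefore
\[
\max\{X_{k+1},\,1+|\tilde x^k-x^0|_*\}\le X_k+2\tau_kY_k,\qquad Y_{k+1}\le Y_k+12\sigma_k(X_k+\tau_kY_k).
\]
Let $Z_k=X_k/\sqrt{\tau_k'}+Y_k/\sqrt{\hat\sigma_k}$. The sequences $\tau_k'\ge\tau_k$ and $\hat\sigma_k\ge\sigma_k$ are nondecreasing, so
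\[
Z_{k+1}\le(1+12h_k+12h_k^2)Z_k\quad(k<t),\qquad Z_0\le N^{3/2}.
\]
Lemma \ref{lem6} gives $\sum_k(h_k+h_k^2)\lesssim\log N$. Since $\tau_k'\le N$, we obtain
\[
|\tilde x^k-x^0|_*\le\sqrt{\tau_k'}\,(1+2h_k)Z_k\le N^{C},
\]
with $C$ independent of $d$. Choose $d\lesssim\log N$ with $2^{-d}N^C\le1/(4\sqrt d)$. Every output then has $\bar x_d\ge1/(4\sqrt d)$. Obtain a test point from $\bar w$ by adding $\one/\sqrt d$ to the chain multiplier. It gives
\[
\Gap(\bar w)\ge\frac{\one^TA\bar x}{\sqrt d}=\frac{\bar x_d}{2\sqrt d}\ge\frac1{8d}.\qedhere
\]
\end{proof}

\section{A Non-Convergent Example}\label{sec5}

For computation, \cite{WG} replaces condition \eqref{mono} with the rule
\begin{equation}\label{rule}
r_k=\frac{\norm{\D\Phi(x^k)}}{\mu_1},\qquad s_k=\frac{\mu_2\norm{J_k}^2}{r_k}.
\end{equation}
We study this rule in the following iteration, where $\tilde x^k$ is as in \eqref{ppa} and $\alpha\in[0,1]$:
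\begin{equation}\label{pc}
\left\{\begin{aligned}
&\tilde\lambda^k=\big[\lambda^k+s_k^{-1}\big(\Phi(\tilde x^k)+\alpha J_k(\tilde x^k-x^k)\big)\big]_+,\\
&x^{k+1}=x^k+\beta_k\big[\tilde x^k-x^k-(1-\alpha)r_k^{-1}J_k^T(\tilde\lambda^k-\lambda^k)\big],\\
&\lambda^{k+1}=\lambda^k+\beta_k(\tilde\lambda^k-\lambda^k).
\end{aligned}\right.
\end{equation}
We allow $\beta_k=\gamma$ or $\beta_k=\gamma\beta_k^*$, where $\Delta^k=(\Delta_x,\Delta_\lambda)$ and
\[
\beta_k^*=\frac{r_k\norm{\Delta_x}^2+s_k\norm{\Delta_\lambda}^2-\Delta_x^TJ_k^T\Delta_\lambda}{r_k\norm{\Delta_x-r_k^{-1}J_k^T\Delta_\lambda}^2+s_k\norm{\Delta_\lambda}^2}.
\]
Algorithm 1 of \cite{WG} is the case $\alpha=1$, $\beta_k=\gamma$. Algorithm 2 of \cite{WG}, with its first corrective matrix and a fixed $\gamma$, is the case $\alpha=0$, $\beta_k=\gamma\beta_k^*$. The method of \cite{WG2}, applied to \eqref{prob}, is the case $\beta_k=1$.

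\begin{theorem}\label{th5}
Let $\mu_1,\mu_2>0$, $\gamma\in(0,2)$ and $\alpha\in[0,1]$. There is a problem with $\mathcal X=\R$ whose objective and three constraints are strongly convex quadratics, and which has the following properties. Slater's condition holds, and the saddle point is unique, with $x^*=0$. For all $(x^0,\lambda_1^0)$ in a nonempty open subset of $\R\times\R_+$ and $\lambda_2^0=\lambda_3^0=0$, iteration \eqref{rule}--\eqref{pc} is well defined and bounded, and
\[
\liminf_{k\to\infty}x^k\le-\tfrac12,\qquad\limsup_{k\to\infty}x^k\ge\tfrac12.
\]
\end{theorem}
\begin{proof}
We will choose $\delta\in(0,1)$, then $R_1>4$, and finally a small $a>0$. Put $\Lambda=4R_1/(\mu_1\sqrt{\mu_2})$ and
\[
f(x)=\frac{a^2x^2}{2\mu_1\mu_2}-\Lambda ax,\qquad\phi_1(x)=ax+a^3x^2,\qquad\phi_{2,3}(x)=\frac{(x\pm\delta)^2-16R_1^2}{\sqrt8}.
\]
Small negative $x$ are strictly feasible. The unique saddle point is $x^*=0$, $\lambda^*=(\Lambda,0,0)$.

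\emph{Step 1: expansion of one iteration.} Put $h=a/\sqrt{\mu_2}$ and $y=\mu_1\sqrt{\mu_2}(\lambda_1-\Lambda)$, and write $(x,y)=(R\cos\theta,R\sin\theta)$. Consider a step from the annulus $\mathcal A=\{1/2\le R\le2R_1\}$ with $\lambda_2=\lambda_3=0$. All $O(\cdot)$ terms are uniform on $\mathcal A$ as $h\to0$. With $u=u(x)=(x^2+\delta^2)^{-1/2}$, we have $1/\norm{\D\Phi(x)}=u+O(h^2)$. The primal step gives
\[
\tilde x=x-huy-h^2ux+O(h^3).
\]
Consequently,
\[
\frac{\mu_1\mu_2}{s_k}=\frac{u(\tilde x)^2}{u(x)}+O(h^2)=u-2huu'y+O(h^2).
\]
On $\mathcal A$ we have $\lambda_1\ge\Lambda/2$, and $\phi_2,\phi_3$ are negative and bounded away from zero. For small $h$, therefore, $\lambda_2$ and $\lambda_3$ stay zero and the projection of $\lambda_1$ is inactive. Since $\phi_1'=O(h)$, we get $|J_k^T\Delta_\lambda|=O(h)\norm{\Delta_\lambda}$. Also $\Delta^k\ne0$ on $\mathcal A$, so $\beta_k^*=1+O(h)$. For both choices of $\beta_k$ we thus have $\beta_k=\gamma+O(h)$. The next iterate is
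\[
\begin{aligned}
x^+&=x-\beta_khu\big[y+h(1+(1-\alpha)u)x\big]+O(h^3),\\
y^+&=y+\beta_khu\big[x-h(2u'x+(1+\alpha)u)y\big]+O(h^3).
\end{aligned}
\]
In polar coordinates,
\begin{equation}\label{polar}
\theta^+-\theta=\gamma hu+O(h^2),\qquad\log R^+-\log R=\gamma h^2u\,F(R,\theta)+O(h^3),
\end{equation}
where
\[
F=\frac\gamma2u-\big(1+(1-\alpha)u\big)\cos^2\theta-\big(2u'x+(1+\alpha)u\big)\sin^2\theta.
\]

\emph{Step 2: the mean radial drift.} Let $\bar F(R)$ be the mean of $F(R,\cdot)$. Since $\partial_\theta u=-u'R\sin\theta$, we have $-2u'x\sin^2\theta=\sin2\theta\,\partial_\theta u$. Integration by parts gives
\[
2\pi\bar F(R)=-\pi+\int_0^{2\pi}u(R\cos\theta)\Big[\frac\gamma2+(1-\alpha)\sin^2\theta-(3-\alpha)\cos^2\theta\Big]d\theta.
\]
At $R=1$ we have $u\cos^2\theta\le|\cos\theta|$. Hence
\[
2\pi\bar F(1)\ge\frac\gamma2\int_0^{2\pi}\frac{d\theta}{\sqrt{\cos^2\theta+\delta^2}}-\pi-12.
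\]
The integral tends to infinity as $\delta\to0$, so we can fix $\delta$ with $\bar F(1)>0$. For this $\delta$, dominated convergence gives $\bar F(R)\to-1/2$ as $R\to\infty$. Fix $R_1>4$ with $\bar F(R_1)<0$.

\emph{Step 3: an invariant annulus.} The function $G(R,\theta)=\int_0^\theta(\bar F(R)-F(R,\vartheta))\,d\vartheta$ is smooth and $2\pi$-periodic in $\theta$. Let $V=\log R+hG$. By \eqref{polar},
\begin{equation}\label{drift}
V^+-V=\gamma h^2u\,\bar F(R)+O(h^3).
\end{equation}
Consider $\mathcal S=\{(x,y)\in\mathcal A\mid0\le V\le\log R_1\}$. Its points have $1-O(h)\le R\le R_1+O(h)$, so their successors lie in $\mathcal A$ for small $h$.

Since $V$ changes by $O(h^2)$ in a step, it could fall below $0$ only from a point with $R=1+O(h)$. There \eqref{drift} is positive for small $h$. In the same way, it could exceed $\log R_1$ only from a point with $R=R_1+O(h)$, where \eqref{drift} is negative. Hence $\mathcal S$ is invariant. For small $h$, it contains the open set $\{2<R<R_1/2\}$.

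Along an orbit in $\mathcal S$, each step increases $\theta$ by an amount between two fixed positive multiples of $h$. The orbit therefore winds around the origin forever in small steps, with $R\ge1-O(h)$. This gives the two limits.
\end{proof}

\begin{remark}
Counterexamples that locate step-size thresholds, such as the one in \cite{BUG}, use steps that are too large. Here $r_ks_k/\norm{J_k}^2=\mu_2$ can be as large as desired. For $\mu_2>1$, the contraction inequality in \cite[Theorem 1]{WG} holds at every step of Algorithm 1, each time in a different norm. Theorem \ref{th5} shows that the convergence assertion of that theorem is false. It concerns the iterates and makes no claim about their averages.
\end{remark}

\section{Conclusion}\label{sec6}

When the proximal matrix of the relaxed PPA contains the Jacobian, monotonicity forces the initial parameters to pay for the whole variation of the Jacobian along the run. The best worst-case gap is then of order $1/\sqrt t$ on $\mathcal P_1$ and $1/\log t$ on $\mathcal P_0$. A fixed allowance for growth of the metric changes neither order. The Jacobian-norm rule drops this condition, and it can lose convergence. We have not determined the sharp rate for H\"older continuous Jacobians, or for one fixed problem as $t\to\infty$. The sharp rate on $\mathcal P_1$ also remains open when multipliers and slack are bounded independently of $t$ and the runs may move far from the saddle point.

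\end{document}
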